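# The exact convergence rate of the MHS conjugate gradient method with secant-corrected Wolfe steps on Morse functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Mtagulwa, Kaelo, Diphofu and Kaisara for their hybrid MHS method gives $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We remove the Lipschitz assumption, and then determine the exact rate of convergence under additional hypotheses. Suppose that the level set is bounded, its stationary points are nondegenerate, and the Hessian is locally Hölder continuous. Suppose also that the strong Wolfe steps, with Armijo constant below $1/2$, are exact or receive one secant correction. Then the iterates converge, and $\|g_k\|^{1/k}$ has a limit, given by the Green function of a union of at most $n$ intervals. The convergence is either $n$-step superlinear or exactly linear. The linear factor is at most $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$, where $\kappa$ is the condition number of the positive part of the limiting Hessian, and this bound is attained for $n\ge4$. Under the same hypotheses, infinitely many additional restarts, at least $n$ iterations apart but otherwise arbitrarily rare, force superlinear convergence.

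**Mathematics Subject Classification:** 90C30, 65K05, 47B36

**Keywords:** Conjugate gradient, Global convergence, Rate of convergence, Powell restart, Green function.

## 1. INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method produces iterates

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

where $d_k$ combines $g_k=g(x_k)$ with the previous direction. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step size is required to satisfy the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g(x_k+\alpha_kd_k)^Td_k|\le\sigma|g_k^Td_k|,\tag{3}$$

with $0<\delta<\sigma<1$.

Mtagulwa et al. [14] introduced the MHS method, which is built on the Hestenes–Stiefel (HS) coefficient [10] and a restart test of Powell's type [18]. Their Theorem 3.4 states that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz continuous near it. Conclusions of the same form were obtained for truncated methods by Gilbert and Nocedal [8], and for a family of sufficient descent methods by Narushima et al. [15].

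Such theorems leave the speed of convergence open. Cohen [3] and McCormick and Ritter [12] proved $n$-step quadratic convergence near a nondegenerate minimizer, provided the method is restarted periodically. Without periodic restarts, the iterates reach the nearly quadratic region with a direction inherited from the nonlinear phase. Crowder and Wolfe [5] showed that convergence may then be only linear. Powell [17] proved that on a strictly convex quadratic, with exact line searches and an arbitrary initial descent direction, the method either terminates or converges only linearly. These results do not give the linear rate in general.

More recent work provides worst-case bounds. Das Gupta et al. [6] treated two classical methods on strongly convex functions. Chan–Renous-Legoubin and Royer [2], Neumaier et al. [16] and Kimiaei and Babaie-Kafaki [11] obtained complexity bounds for safeguarded methods. Colbrook et al. [4] studied the asymptotics of periodically restarted CG on quadratics. We know of no result that identifies the actual rate, in arbitrary dimension, of a nonlinear CG method without periodic restarts.

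In this paper we strengthen the theorem of [14] in two stages.

First, Theorem 3.2 shows that its conclusion holds for every continuously differentiable $f$ with a bounded level set. This is a short adaptation of an argument in [8].

Second, our main result, Theorem 3.8, replaces $\liminf\|g_k\|=0$ by convergence of the iterates and the identity

$$\lim_{k\to\infty}\|g_k\|^{1/k}=\rho(E).$$

It requires a bounded level set with nondegenerate stationary points, a locally Hölder Hessian, $\delta<1/2$, and exact or secant-corrected Wolfe steps. It requires neither convexity nor a starting point near a solution. The set $E$ depends on the run and consists of at most $n$ intervals. The number $\rho(E)$ is its asymptotic convergence factor in the sense of potential theory [7]. This extends Powell's alternative to nonconvex functions, identifies the rate, and gives its sharp upper bound.

The proof rests on the observation that each iteration asymptotically preserves the spectrum of a rank-two perturbation of the limiting Hessian. Isospectral rank-two perturbations are familiar from integrable systems, in particular from Moser [13] and the discrete Neumann system of Ragnisco [19]. The algebraic functions in Lemma 3.7 come from the theory of finite-gap Jacobi matrices [21]. The outcome is also reminiscent of Greenbaum's description of rounding errors in linear CG [9], in which eigenvalues are replaced by small intervals. We have not seen these ideas applied to the present question.

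## 2. THE MHS METHOD AND ITS NORMALIZED FORM

The coefficient in [14] leaves its HS branch only when $|g_k^Tg_{k-1}|>\|g_k\|^2$. In that case the method restarts anyway. Its search direction is therefore exactly

$$d_k=\begin{cases}-g_k,& k=0\ \text{ or }\ |g_k^Tg_{k-1}|\ge0.5\|g_k\|^2,\\[1mm] -\Big(1+\beta_k\dfrac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},&\text{otherwise},\end{cases}\qquad \beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{4}$$

For the rate analysis we use a standard interpolation step (see, for example, [1]). Given any $\bar\alpha$ satisfying (3), compute

$$\alpha'=\bar\alpha\,\frac{g_k^Td_k}{g_k^Td_k-g(x_k+\bar\alpha d_k)^Td_k}.\tag{5}$$

Take $\alpha_k=\alpha'$ if $\alpha'$ satisfies (3), and $\alpha_k=\bar\alpha$ otherwise. We call such a step *secant-corrected*. It is a strong Wolfe step, and it costs one extra evaluation of $f$ and $g$. An exact step satisfying (3) is unchanged by the correction, so exact steps are included.

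We also allow a set $\mathcal K$ of additional restart indices. The method of [14] is the case $\mathcal K=\emptyset$.

**Algorithm 1** (MHS method)

1. Choose $x_0$, $0<\delta<\sigma<1$ and $\mathcal K\subset\{1,2,\dots\}$. Set $k=0$.
2. If $g_k=0$, stop.
3. If $k\in\mathcal K$, set $d_k=-g_k$. Otherwise compute $d_k$ from (4).
4. Find $\alpha_k>0$ satisfying (3).
5. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

We assume throughout that the algorithm does not stop. An index is a *restart* if it belongs to $\mathcal K$ or falls under the first case of (4). Put

$$G_k=\|g_k\|^2,\quad p_k=\frac{d_k}{G_k},\quad a_k=\alpha_kG_k,\quad \zeta_k=\frac{\|d_k\|}{\|g_k\|},\quad o_k=\frac{d_k}{\|d_k\|},$$

$$\tau_k=g_{k+1}^Tp_k,\qquad \gamma_k=\frac{g_k^Tg_{k-1}}{G_k},\qquad \chi_k=\frac{g_k^Tg_{k-1}}{a_{k-1}}.$$

Then $s_k=a_kp_k$, and for $k\ge1$ the direction satisfies

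$$p_k=b_kp_{k-1}-h_k\frac{g_k}{G_k},\qquad h_k=1+b_k\tau_{k-1}.\tag{6}$$

Here $b_k=0$ at a restart, and $b_k=(1-\gamma_k)/(1+\tau_{k-1})$ otherwise. In particular $g_k^Tp_k=-1$, so $\zeta_k\ge1$ and $a_k=\|s_k\|\|g_k\|/\zeta_k$. By (3), $|\tau_k|\le\sigma$. Hence $b_k$ and $h_k$ are bounded, and $b_k>0$ unless $k$ is a restart.

## 3. GLOBAL CONVERGENCE AND THE EXACT RATE

We work with two assumptions.

**ASSUMPTION 3.1.** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**ASSUMPTION 3.2.** The function $f$ is twice continuously differentiable, $\nabla^2f$ is locally Hölder continuous with exponent $\nu\in(0,1]$, and $\nabla^2f$ is nonsingular at every stationary point in $\Omega$.

The nonsingularity is generic: by Sard's theorem, it holds for $f(x)-c^Tx$ for almost every $c\in\mathbb R^n$.

Under Assumption 3.1, $f(x_k)$ decreases strictly to a limit $f^*$. We put $e_k=f(x_k)-f^*>0$. The letter $C$ denotes constants independent of $k$.

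**LEMMA 3.1.** Under Assumption 3.1,

$$\delta a_k\le e_k-e_{k+1},\qquad p_k^Ty_k=1+\tau_k\ge1-\sigma,\qquad \|p_k\|^2\le\frac1{G_k}+b_k^2\|p_{k-1}\|^2,\tag{7}$$

the last for $k\ge1$. If $k$ is not a restart, then

$$g_k^Ty_{k-1}>0,\qquad \|y_{k-1}\|\ge\|g_{k-1}\|,\qquad \|o_k-o_{k-1}\|\le C/\zeta_k.\tag{8}$$

PROOF. The first two relations follow from (3). By (6), $p_k$ is the sum of $-g_k/G_k$ and the orthogonal projection of $b_kp_{k-1}$ onto $g_k^\perp$. This gives the third.

If $k$ is not a restart, then $|\gamma_k|<1/2$. Thus $g_k^Ty_{k-1}=(1-\gamma_k)G_k>0$ and $\|y_{k-1}\|^2=G_{k-1}+(1-2\gamma_k)G_k\ge G_{k-1}$. Finally, apply the inequality $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|p\|$ to $p=p_k$ and $q=b_kp_{k-1}$. $\square$

The proof in [14] relies on a uniform positive lower bound for $\alpha_k$ that we could not verify. The following proof avoids it, using the slow change of directions as in [8].

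**THEOREM 3.2.** Let $f$ be continuously differentiable and let Assumption 3.1 hold. Then Algorithm 1, with any $\mathcal K$ and any steps satisfying (3), gives $\liminf\|g_k\|=0$.

PROOF. Suppose that $\|g_k\|\ge r>0$ for all $k$. Since $g$ is uniformly continuous on $\Omega$, there is $\ell>0$ such that $\|y_k\|\ge(1-\sigma)r$ implies $\|s_k\|\ge\ell$.

At a restart, (7) gives $\|y_k\|\ge(1-\sigma)r$, and so $a_k\ge r\ell$. Since $\sum a_k<\infty$, there are only finitely many restarts. By (8), $\|s_k\|\ge\ell$ for all large $k$, and then $1/\zeta_k\le a_k/(r\ell)$.

It follows from (8) that $o_k$ converges to a unit vector $o$. Then $o^Ts_k\ge\ell/2$ for all large $k$, which is impossible in a bounded set. $\square$

**For the rest of this section, Assumptions 3.1 and 3.2 hold, $\delta<1/2$, and the steps are secant-corrected.** Let $L$ bound $\|\nabla^2f\|$ on the convex hull of $\Omega$.

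**LEMMA 3.3.** There are constants $C_0$ and $C$ such that

$$e_k\le C_0G_k,\qquad \frac{1-\sigma}{L\zeta_k^2}\le\alpha_k\le\frac{C_0}{\delta},\qquad \|g_{k+1}\|\le C\zeta_k\|g_k\|,\qquad \zeta_{k+1}\le C\zeta_k^2.\tag{9}$$

Moreover, $\liminf\zeta_k<\infty$.

PROOF. If $e_k/G_k$ were unbounded, then along a subsequence we would have $e_k/G_k\to\infty$ and $x_k\to\bar x$, where $g(\bar x)=0$ and $f(\bar x)=f^*$. But then $e_k=O(\|x_k-\bar x\|^2)=O(G_k)$ by nondegeneracy, a contradiction.

The bounds on $\alpha_k$ now follow from (7) and $\|y_k\|\le L\|s_k\|$. The last two inequalities in (9) follow from $\|s_k\|=\alpha_k\zeta_k\|g_k\|$ and (7).

Suppose that $\zeta_k\to\infty$. Then there are only finitely many restarts. For large $k$, (7) and (8) give

$$\|g_k\|\le\|y_k\|\le L\|s_k\|,\qquad \frac1{\zeta_k}\le\frac{La_k}{G_k}\le\frac{Le_k}{\delta G_k}.\tag{10}$$

Fix a small $\ell>0$. Call $k$ *short* if $\|s_k\|<\ell$, and *long* otherwise.

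Let $k-1$ and $k$ both be short, with $k$ large. Then $\|g_k\|\le L\ell$. By compactness and nondegeneracy, the inverse of $H=\nabla^2f(x_k)$ has a bound independent of $k$ and of small $\ell$. Also $y_j/\|s_j\|=Ho_j+O(\ell^\nu)$ for $j=k-1,k$, and $o_k-o_{k-1}\to0$. If $\ell$ is small enough, the unit vectors along $y_{k-1}$ and $y_k$ therefore differ by at most $1/8$.

Since $g_k^Ty_{k-1}>0$, we obtain $g_k^Ty_k\ge-\|g_k\|\|y_k\|/8$. Hence

$$G_{k+1}\ge G_k-\tfrac14\|g_k\|\|y_k\|+\|y_k\|^2\ge\tfrac74G_k.$$

As $G_k$ is bounded, every run of consecutive short indices is finite. For $j>i$ in a run starting at a large index $i$, we have $G_j\ge(7/4)^{j-i-1}G_{i+1}$ and $e_j\le C_0G_{i+1}$. By (10), the sum of $1/\zeta_j$ over the run is at most

$$\sum_{m\ge0}\min\Big\{\sup_{j\ge i}\frac1{\zeta_j},\ C\Big(\frac47\Big)^m\Big\},$$

which tends to zero as $i\to\infty$.

Thus there are infinitely many long indices. By (8), the total variation of $o_j$ between consecutive long indices tends to zero.

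Fix an integer $M>2\operatorname{diam}\Omega/\ell$. On a sufficiently late stretch that starts at an index $i$ and contains $M$ long indices, we have $o_i^To_j\ge1/2$ throughout. The displacement along $o_i$ is then at least $M\ell/2>\operatorname{diam}\Omega$, a contradiction. $\square$

The next lemma shows that a bound on $\zeta_k$ makes the following steps almost quadratic.

**LEMMA 3.4.** For each $Z\ge1$ there are $k_Z$ and $C_Z$ such that, whenever $k\ge k_Z$ and $\zeta_k\le Z$,

$$|\tau_k|+|\tau_{k+1}|+|\chi_{k+2}|\le C_Ze_k^{\nu/2},\qquad \alpha_{k+1}\ge\frac1{2L}.$$

PROOF. Put $\eta=e_k^{\nu/2}$ and $H=\nabla^2f(x_k)$. Constants in this proof may depend on $Z$.

By (7) and (9), for $i=k,k+1$ the numbers $\zeta_i$, $\alpha_i$ and $1/\alpha_i$ are bounded, and $\|d_i\|=O(\sqrt{e_k})$. Also $\|g_{k+1}\|=O(\|g_k\|)$. The two candidates $\bar\alpha$ and $\alpha'$ in (5) are at most $\alpha_i/(1-\sigma)$. The Hessian is therefore $H+O(\eta)$ on all the segments involved, and

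$$y_i/a_i=Hp_i+O(\eta\|p_i\|).\tag{11}$$

Let $\phi(\alpha)=(f(x_i+\alpha d_i)-f(x_i))/G_i$ and $c_i=d_i^THd_i/G_i$. On these segments, $\phi'(\alpha)=-1+c_i\alpha+O(\eta)$. Since $\alpha'=\bar\alpha/(1+\phi'(\bar\alpha))$ and $1+\phi'(\bar\alpha)\ge1-\sigma$, we get $c_i\alpha'=1+O(\eta)$. Thus

$$\phi'(\alpha')=O(\eta),\qquad \phi(\alpha')=\alpha'\big(-\tfrac12+O(\eta)\big).$$

For large $k$ the corrected step is accepted, and $\tau_i=O(\eta)$.

Now let $j=k+1$, so that $h_j=1+O(\eta)$. If $j$ is not a restart, (6) gives

$$p_j^Ty_k=-b_j\tau_k(1-\gamma_j)=O(\eta).$$

Both $G_j/a_k$ and $G_j\|p_j\|\|p_k\|$ are bounded. By (11), it follows that

$$b_jG_j\,p_j^THp_k=O(\eta).\tag{12}$$

This also holds at a restart, where $b_j=0$. A second consequence of (6) is

$$b_jp_k^Ty_j=\tau_j-b_j\tau_k+h_j\alpha_j\chi_{j+1}.$$

The left side is $O(\eta)$ by (11) and (12). Hence $\chi_{j+1}=O(\eta)$.

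Finally, (7) and (11) give $G_i\,p_i^THp_i=1/\alpha_i+O(\eta)>0$ for $i=k,j$. Expanding the quadratic form at $h_jg_j/G_j=b_jp_k-p_j$ and using (12), we find

$$h_j^2L\ge h_j^2\frac{g_j^THg_j}{G_j}\ge\frac1{\alpha_j}-O(\eta).$$

So $\alpha_j\ge1/(2L)$ for large $k$. $\square$

We write $u_k\asymp v_k$ when the ratio $u_k/v_k$ is bounded above and away from zero.

**LEMMA 3.5.** The sequence $\{x_k\}$ converges to a stationary point $x^*$. The sequences $\zeta_k$ and $\|g_{k+1}\|/\|g_k\|$ are bounded, and $a_k\asymp G_k\asymp e_k$. With $A=\nabla^2f(x^*)$, there is $\vartheta\in(0,1)$ such that

$$|\tau_k|+|\chi_k|+\frac{\|y_k-As_k\|}{\|s_k\|}=O(\vartheta^k).\tag{13}$$

PROOF. Put $w_k=e_k\|p_k\|^2$. Suppose that $\zeta_k\le Z$ and $k\ge k_Z$. Lemma 3.4 and (7) give $G_{k+1}\le(2L/\delta)(e_{k+1}-e_{k+2})$. With $c=\delta/(2LC_0)$, it follows that

$$e_{k+2}\le(1-c)e_{k+1},\qquad \zeta_{k+1}^2\le(2L/\delta)\,w_{k+1}.\tag{14}$$

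We also have $b_{k+2}^2\le1+C(|\gamma_{k+2}|+|\tau_{k+1}|)$ and

$$|\gamma_{k+2}|\frac{e_{k+2}}{e_{k+1}}=|\chi_{k+2}|\,\frac{a_{k+1}}{e_{k+1}}\,\frac{e_{k+2}}{G_{k+2}}\le\frac{C_0}{\delta}|\chi_{k+2}|.$$

After increasing $k_Z$, the last inequality in (7) and Lemma 3.4 yield

$$w_{k+2}\le C_0+(1-c/2)\,w_{k+1}.\tag{15}$$

By Lemma 3.3, there are $Z_0$ and $W_0$ such that $\zeta_k\le Z_0$ and $w_{k+1}\le W_0$ for infinitely many $k$. Put

$$W=\max\{W_0,\,2C_0/c\},\qquad Z=\max\{Z_0,\,\sqrt{2LW/\delta}\}.$$

By (14) and (15), the pair of inequalities $\zeta_k\le Z$, $w_{k+1}\le W$ passes from $k$ to $k+1$ whenever $k\ge k_Z$. It therefore holds for all large $k$.

Now (7) and (9) give $a_k\asymp G_k\asymp e_k$ and the bound on $\|g_{k+1}\|/\|g_k\|$. By (14), $e_k$ decreases geometrically. Since $\|s_k\|=O(\sqrt{e_k})$, the iterates converge geometrically to a point $x^*$, and $g(x^*)=0$. Lemma 3.4 and the Hölder condition give (13). $\square$

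The rate is governed by the symmetric matrices

$$B_k=A+\frac2{a_k}\big(g_kg_{k+1}^T+g_{k+1}g_k^T\big).\tag{16}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$.

**LEMMA 3.6.** The ordered eigenvalues of $B_k$ converge to limits $\mu_1\le\dots\le\mu_n$. If $\mathcal K$ is infinite, then $\mu_i=\lambda_i$ for all $i$.

PROOF. Let $v=g_k/\|g_k\|$, $\Pi=I-vv^T$ and $U=I-2vv^T$. Write $[u]=vu^T+uv^T$, and put

$$r_-=\frac{\|g_k\|}{a_{k-1}}\,g_{k-1},\qquad r_+=\frac{\|g_k\|}{a_k}\,g_{k+1}.$$

Then $B_{k-1}=A+2[r_-]$ and $B_k=A+2[r_+]$, while $v^Tr_-=\chi_k$ and $v^Tr_+=\chi_{k+1}$. Every symmetric matrix $M$ satisfies $UMU=M-2[\Pi Mv]$. Consequently,

$$B_k-UB_{k-1}U=2\big[\Pi(Av+r_-+r_+)\big]+4(\chi_{k+1}-\chi_k)vv^T.\tag{17}$$

Multiply (6) by $\|g_k\|\Pi A$ and use Lemma 3.5. This gives

$$\Pi(Av+b_kr_-+r_+)=O(\vartheta^k).\tag{18}$$

Thus the norm of (17) is $O(|1-b_k|\,\|r_-\|+\vartheta^k)$.

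Suppose that $k\notin\mathcal K$. Whether or not the test in (4) is triggered,

$$|1-b_k|\le C\big(\min\{1,|\gamma_k|\}+|\tau_{k-1}|\big)\le C\big(|\gamma_k|^{1/2}+|\tau_{k-1}|\big).$$

Moreover, $r_-$ is bounded and $|\gamma_k|\,\|r_-\|^2=|\chi_k|/\alpha_{k-1}=O(\vartheta^k)$. Therefore

$$\|B_k-UB_{k-1}U\|=O(\vartheta^{k/2}).$$

If $k\in\mathcal K$, then $b_k=0$. The same calculation with $r_-$ replaced by zero gives $\|B_k-UAU\|=O(\vartheta^k)$.

The matrix $U$ is orthogonal and these errors are summable. Both claims follow from Weyl's perturbation inequality. $\square$

Define

$$E=\bigcup_{i:\ \mu_i\ne\lambda_i}\big[\min\{\lambda_i,\mu_i\},\ \max\{\lambda_i,\mu_i\}\big].\tag{19}$$

Each $B_k-A$ has at most one positive and one negative eigenvalue. Hence $\mu_i\le\lambda_{i+1}$ and $\lambda_i\le\mu_{i+1}$, and the intervals in (19) have disjoint interiors.

For nonempty $E\subset(0,\infty)$, let $\Gamma(z,w)$ be the Green function of $D=(\mathbb C\cup\{\infty\})\setminus E$. We use the following standard properties [20]. It is symmetric. As a function of $z$, it is positive and harmonic on $D\setminus\{w\}$, has a logarithmic pole at $w$, and tends to zero on $E$. Put

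$$\rho(E)=e^{-\Gamma(0,\infty)}\in(0,1),\qquad \rho(\emptyset)=0.\tag{20}$$

For a single interval, $\rho([a,b])=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.

We next analyse the limiting recurrence. An *exact orbit* on an interval $J$ of integers consists of vectors $g_j\neq0$ for $j\in J$, together with vectors $s_j$ and numbers $a_j>0$ for $j,j+1\in J$, such that

$$g_{j+1}-g_j=As_j,\qquad g_j^Ts_j=-a_j,\qquad g_{j+1}^Ts_j=g_{j+1}^Tg_j=0.\tag{21}$$

At interior indices we also require

$$\frac{Ag_j}{G_j}=\frac{g_j-g_{j-1}}{a_{j-1}}-\frac{g_{j+1}-g_j}{a_j},\qquad G_j=\|g_j\|^2.\tag{22}$$

For an exact orbit, define $B_j$ by (16) and put $q_j=g_j^TA^{-1}g_j$.

**LEMMA 3.7.** Consider an exact orbit in which every $B_j$ has the eigenvalues $\mu_1\le\dots\le\mu_n$.

(a) If $E=\emptyset$, then $J$ has at most $n$ elements.

(b) If $A$ is positive definite, $J=\mathbb Z$ and $E\ne\emptyset$, then $E\subset(0,\infty)$ and

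$$\big|\log(q_K/q_0)-2K\log\rho(E)\big|\le C_E\qquad(K\ge1),\tag{23}$$

where $C_E$ depends only on $A$ and $E$. Moreover, with $\kappa=\lambda_n/\lambda_1$,

$$\rho(E)\le\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.\tag{24}$$

PROOF. Let $R=(zI-A)^{-1}$ and define

$$P_j(z)=\frac{g_j^TRg_j}{G_j},\qquad N_j(z)=1-\frac2{a_j}g_j^TRg_{j+1},\qquad \omega_j=\frac{G_jG_{j+1}}{a_j^2}.$$

The determinant formula for a rank-two update gives

$$N_j^2-4\omega_jP_jP_{j+1}=\frac{\det(zI-B_j)}{\det(zI-A)}=S^2,\qquad S(z)=\prod_{i=1}^n\Big(\frac{z-\mu_i}{z-\lambda_i}\Big)^{1/2}.\tag{25}$$

We take the principal root in each factor. Then $S$ is analytic off $E$, and $S(\infty)=1$. Its boundary values are purely imaginary in the interior of each interval of (19).

Multiplying (22) by $g_j^TR$ gives

$$N_{j-1}+N_j=2(z-t_j)P_j,\qquad t_j=G_j\Big(\frac1{a_{j-1}}+\frac1{a_j}\Big).\tag{26}$$

Put $m_j=(N_j-S)/(2P_j)$. By (26), $(N_j+S)/(2P_{j+1})=z-t_{j+1}-m_{j+1}$. Hence (25) implies

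$$m_j\,(z-t_{j+1}-m_{j+1})=\omega_j.\tag{27}$$

As $z\to\infty$, we have $P_j\sim1/z$ and $N_j+S\to2$. By (25), $N_j-S\sim2\omega_j/z^2$, and so $m_j\sim\omega_j/z$.

(a) Here $S=1$. Each $m_j=-g_j^TRg_{j+1}/(a_jP_j)$ is a rational function whose degree lies between $1$ and $n-1$. In the relation $m_{j+1}=z-t_{j+1}-\omega_j/m_j$, the simple pole of $\omega_j/m_j$ at infinity cancels. Thus $\deg m_{j+1}=\deg m_j-1$. At most $n-1$ consecutive functions $m_j$ can exist, so $|J|\le n$.

(b) By (21),

$$B_j=TAT^T,\qquad T=I-\frac2{a_j}g_{j+1}s_j^T,\qquad \det T=1.$$

Thus $B_j$ is positive definite and has the same determinant as $A$. It follows that $E\subset(0,\infty)$ and $S(0)=1$.

Also by (21), $g_j^TA^{-1}g_{j+1}=q_{j+1}$ and $a_j=q_j-q_{j+1}$. Hence $N_j(0)=(q_j+q_{j+1})/a_j$.

Consider the meromorphic function on $D$ given by

$$\Theta=\prod_{j=0}^{K-1}\frac{N_j-S}{N_j+S}.$$

It satisfies $\Theta(0)=q_K/q_0$ and has a zero of order $2K$ at infinity.

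Its boundary values have modulus one on $E$. Outside a finite set, this holds because $N_j$ is real and $S$ is purely imaginary. At an exceptional point $\xi$, the function $\Theta$ is, on either side of $E$, meromorphic in $(z-\xi)^{1/2}$. It therefore has a limit, which must also have modulus one.

We now bound the number of finite zeros and poles of $\Theta$ independently of $K$. Put $\psi_0=1$ and $\psi_j=m_0\cdots m_{j-1}$. By (25),

$$\Theta=\frac{\psi_K^2\,P_0}{\omega_0\cdots\omega_{K-1}\,P_K}.\tag{28}$$

By (27), $\psi_{j+2}=(z-t_{j+1})\psi_{j+1}-\omega_j\psi_j$. Running this recurrence forwards expresses $\psi_K$ as a combination of $1$ and $m_0$ with polynomial coefficients. Running it backwards expresses $1/\psi_K$ in the same way in terms of $1$ and $m_K$. The finite poles of $\psi_K$ in $D$ are thus among the poles of $m_0$, and its finite zeros are among the poles of $m_K$, counting multiplicities.

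A finite pole of $m_j$ in $D$ comes from a zero of $P_j$ or a pole of $N_j$. There are at most $2n$ of these, and they lie in $[\lambda_1,\lambda_n]$. The same bound and location hold for the finite zeros and poles of $P_j$. By (28), $\Theta$ has at most $12n$ finite zeros and poles in $D$, all in $[\lambda_1,\lambda_n]$.

The maximum principle now gives

$$-\log|\Theta(z)|=2K\,\Gamma(z,\infty)+\sum_{\xi\in D\cap[\lambda_1,\lambda_n]}\operatorname{ord}_\xi(\Theta)\,\Gamma(z,\xi),$$

since the difference of the two sides is harmonic in $D$ and tends to zero on $E$. Because $\lambda_1>0$, the function $\Gamma(0,\xi)$ is bounded for $\xi\in D\cap[\lambda_1,\lambda_n]$. Setting $z=0$ proves (23).

To prove (24), put $r_j=q_{j+1}/q_j\in(0,1)$ and $\Lambda=(\kappa+1)^2/(4\kappa)$. By (21) and (22), $g_j^TAg_j/G_j^2=1/a_{j-1}+1/a_j$. The Kantorovich inequality gives

$$\frac1{1-r_{j-1}}+\frac1{1-r_j}-1=q_j\Big(\frac1{a_{j-1}}+\frac1{a_j}\Big)=\frac{(g_j^TA^{-1}g_j)(g_j^TAg_j)}{G_j^2}\le\Lambda.$$

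The inequalities between the harmonic, geometric and arithmetic means then yield

$$\sqrt{r_{j-1}r_j}\le\frac{r_{j-1}+r_j}2\le\frac{\Lambda-1}{\Lambda+1}=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.$$

Combining this with (23) and letting $K\to\infty$ proves (24). $\square$

We can now prove the main result.

**THEOREM 3.8.** Let Assumptions 3.1 and 3.2 hold. Let $\{x_k\}$ be an infinite sequence generated by the MHS method ($\mathcal K=\emptyset$), with $\delta<1/2$ and secant-corrected steps. Then $x_k$ converges to a stationary point $x^*$, and the eigenvalues of the matrices (16) converge. The set $E$ in (19) lies in $(0,\infty)$, and

$$\lim_{k\to\infty}\|g_k\|^{1/k}=\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=\rho(E).\tag{29}$$

Moreover, exactly one of the following holds.

(i) $E=\emptyset$, and $\|g_{k+n}\|/\|g_k\|\to0$.

(ii) $E\neq\emptyset$, there are only finitely many restarts, $\liminf\|g_{k+1}\|/\|g_k\|>0$, and

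$$0<\rho(E)\le\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}},$$

where $\kappa$ is the ratio of the largest to the smallest positive eigenvalue of $\nabla^2f(x^*)$.

PROOF. The convergence of the iterates and of the eigenvalues was proved in Lemmas 3.5 and 3.6. Since $A$ is nonsingular,

$$\|x_k-x^*\|\asymp\|g_k\|,\qquad 2e_k=g_k^TA^{-1}g_k+o(G_k).\tag{30}$$

We first describe how exact orbits arise. Let $k_i\to\infty$, and let $J$ be an interval of integers containing $0$. Suppose that the ratios $\|g_{k_i+j+1}\|/\|g_{k_i+j}\|$ are bounded away from zero in $i$ whenever $j,j+1\in J$. By Lemma 3.5 and a diagonal argument, we may assume that

$$\frac{g_{k_i+j}}{\|g_{k_i}\|},\qquad \frac{s_{k_i+j}}{\|g_{k_i}\|},\qquad \frac{a_{k_i+j}}{G_{k_i}}$$

converge for each relevant $j$. The limits satisfy (21), by (13).

At the indices $k=k_i+j$ with $j$ interior to $J$, we have $\gamma_k=\chi_ka_{k-1}/G_k\to0$. So the test in (4) is eventually not triggered there, and $b_k,h_k\to1$. Multiplying (6) by $\|g_k\|A$ and passing to the limit gives (22). The limits therefore form an exact orbit. By Lemma 3.6, its matrices $B_j$ have the eigenvalues $\mu_1,\dots,\mu_n$.

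*Case 1: $E=\emptyset$.* Suppose that $\|g_{k_i+n}\|/\|g_{k_i}\|$ is bounded away from zero along some sequence $k_i\to\infty$. Consecutive ratios are bounded above, so all $n$ intermediate ratios are bounded away from zero. We obtain an exact orbit on $\{0,\dots,n\}$, contrary to Lemma 3.7(a). This proves (i), which implies (29) in this case.

*Case 2: $E\ne\emptyset$.* We have $\|B_k-A\|\le C\|g_{k+1}\|/\|g_k\|$, and the limiting spectrum of $B_k$ differs from that of $A$. Therefore $\liminf\|g_{k+1}\|/\|g_k\|>0$. It follows that $\gamma_k\to0$, so there are only finitely many restarts.

Every sequence $k_i\to\infty$ now has a subsequence that yields an exact orbit on $\mathbb Z$. This orbit inherits the bounds $a_j\asymp G_j$ and $G_{j+1}\le CG_j$.

We show that the orbit has no component along an eigenvector $v$ of $A$ with eigenvalue $\lambda<0$. For the orbit, put

$$\xi_j=v^Tg_j,\qquad \Delta_j=\frac{\xi_{j+1}-\xi_j}{a_j},\qquad M_j=\xi_{j+1}\Delta_j.$$

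Equation (22) gives

$$M_j-M_{j-1}=a_j\Delta_j^2+|\lambda|\,\frac{\xi_j^2}{G_j}\ge0.$$

The sequence $M_j$ is bounded, so its increments tend to zero as $j\to\pm\infty$. Since $|M_j|\le C(a_j\Delta_j^2)^{1/2}$, we get $M_j\to0$ at both ends. By monotonicity, $M_j\equiv0$, and hence $\xi_j\equiv0$.

The orbit thus lies in the positive eigenspace of $A$, and $B_j=A$ on the negative eigenspace. On the positive eigenspace, the factorization $B_j=TAT^T$ shows that $B_j$ is positive definite. So the negative eigenvalues of $A$ and $B_j$ coincide, and restricting to the positive eigenspace leaves $E$ unchanged. Lemma 3.7(b) applies to this restriction. It gives $E\subset(0,\infty)$ and the bound in (ii).

Finally, (23) holds with the same constant for every such orbit. By (30), for each fixed $K$,

$$\limsup_{k\to\infty}\big|\log(e_{k+K}/e_k)-2K\log\rho(E)\big|\le C_E.$$

Summing over consecutive blocks of length $K$ gives

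$$\limsup_{k\to\infty}\big|k^{-1}\log e_k-2\log\rho(E)\big|\le C_E/K.$$

Let $K\to\infty$. Since $e_k\asymp G_k$, this proves (29). $\square$

For $n\le2$, only case (i) can occur. Indeed, the matrices $B_j$ of an exact orbit have the same trace and determinant as $A$. In any dimension, case (ii) can be removed at little cost.

**COROLLARY 3.9.** Keep the hypotheses of Theorem 3.8, but let $\mathcal K$ be infinite, with consecutive elements eventually at least $n$ apart. Then $x_k$ converges to a stationary point, and $\|g_{k+2n}\|/\|g_k\|\to0$ along the whole sequence.

PROOF. Lemmas 3.5 and 3.6 give the convergence and $E=\emptyset$. The argument of Case 1 applies to all blocks $\{j,\dots,j+n\}$ that have no element of $\mathcal K$ in their interior. For large $k$, the window $\{k,\dots,k+2n\}$ contains such a block. The remaining consecutive ratios are bounded, by Lemma 3.5. $\square$

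For example, $\mathcal K=\{2,4,8,\dots\}$ works in every dimension. The conclusion is weaker than the quadratic estimates of [3, 12]. However, it needs no upper bound on the gaps between restarts, and it holds at every index.

## 4. SHARPNESS OF THE BOUND

Examples of linear convergence on quadratics, with a nonstandard first direction, go back to [5, 17]. The following example attains our bound and starts with the steepest descent direction, as MHS requires.

**PROPOSITION 4.1.** Let $n\ge4$, $\kappa>1$ and $\delta<1/2$. There are a function $f\in C^\infty(\mathbb R^n)$ and a point $x_0$, satisfying Assumptions 3.1 and 3.2, with the following properties. The only stationary point of $f$ is a minimizer whose Hessian has condition number $\kappa$. The MHS method admits a run with exact steps satisfying (3) in which

$$\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}\qquad(k\ge1).$$

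PROOF. It suffices to take $n=4$, since we may add $\frac12\|x'\|^2$ in the remaining variables and start with $x'=0$. Identify $\mathbb R^4$ with $\mathbb C^2$, and let $A$ multiply the two coordinates by $1$ and $\kappa$. Put

$$Q=\kappa^2+6\kappa+1,\qquad \rho=\frac{\kappa-1}{\sqrt Q},\qquad \cos\theta=\frac{\kappa+1}{\sqrt Q},\qquad c=\frac Q{4(\kappa+1)}.$$

The numbers $z_1=\rho e^{i\theta}$ and $z_2=-\rho e^{-i\theta}$ satisfy $c|1-z_1|^2=1$ and $c|1-z_2|^2=\kappa$. For $k\in\mathbb Z$, define

$$g_k=(z_1^k,z_2^k),\qquad x_k=A^{-1}g_k,\qquad d_k=-\Big(\frac{z_1^k}{1-\bar z_1},\ \frac{z_2^k}{1-\bar z_2}\Big).$$

Then

$$x_{k+1}=x_k+d_k/c,\qquad d_k=-g_k+\rho^2d_{k-1},\qquad G_k=2\rho^{2k},\qquad g_{k+1}^Tg_k=0.$$

Since $\operatorname{Re}z_1-\rho^2=2\rho^2/(\kappa-1)$ and $\operatorname{Re}z_2-\rho^2=-2\kappa\rho^2/(\kappa-1)$, we also have

$$g_{k+1}^Td_k=-\rho^{2k}\sum_{l=1}^2\frac{\operatorname{Re}z_l-\rho^2}{|1-z_l|^2}=0.$$

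These are exact steps for $\frac12x^TAx$, and they satisfy (3). They follow the second case of (4) with $\beta_k=\rho^2$.

It remains to arrange the first direction. Put $t=G_0/\|d_0\|^2$ and $w=-td_0-g_0$. Since $g_0^Td_0=-G_0$, we have $w^Td_0=0$.

Choose a smooth function $\varphi$ with $\varphi(x_0)=1$, supported in a small closed ball about $x_0$. Take the ball disjoint from the ellipsoid $\{x:x^TAx\le x_1^TAx_1\}$, and small enough that $d_0^TAx\le-G_0/2$ on it. Define

$$f(x)=\tfrac12x^TAx+\eta\,\varphi(x)\sin\big(w^T(x-x_0)/\eta\big).$$

For small $\eta>0$, we have $d_0^T\nabla f<0$ on the ball. Hence $0$ is the only stationary point.

The first MHS direction is $-\nabla f(x_0)=td_0$. Along this line $f$ agrees with the quadratic, so the exact step reaches $x_1$. There the restart test is not triggered, and $\beta_1=G_1/(t^2\|d_0\|^2)=\rho^2/t$. The next direction is therefore $d_1$. All later iterates lie in the ellipsoid, where $f$ is quadratic, so they follow the sequence above. $\square$

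In the four-dimensional example, (25) gives the eigenvalues $c(1-\rho)^2$, $(\kappa+1)/2$, $(\kappa+1)/2$ and $c(1+\rho)^2$ for $B_k$, $k\ge1$. Thus $E=[c(1-\rho)^2,\,c(1+\rho)^2]$ and $\rho(E)=\rho$, in agreement with (29).

The sharp factor is $1-4/\kappa+O(\kappa^{-2})$. By comparison, the worst-case factor of steepest descent with exact steps is $1-2/\kappa+O(\kappa^{-2})$. So the worst case of MHS is asymptotically twice as fast, but the restart test in (4) does not secure the $\sqrt\kappa$ acceleration of linear CG.

### 4.1. Application in Portfolio Selection

The application in [14] minimizes the variance $w^TVw$ subject to $\sum_iw_i=1$. Suppose that $V$ is positive definite, and add a convex cost whose Hessian is locally Hölder continuous. After one weight is eliminated, the objective is strongly convex, so Assumptions 3.1 and 3.2 hold for every initial portfolio. With $\delta<1/2$ and secant-corrected steps, MHS either stops at the optimal portfolio or converges to it at the rate (29). The restarts of Corollary 3.9 make this convergence superlinear.

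## 5. CONCLUSION

The conclusion $\liminf\|g_k\|=0$ for the MHS method needs only a continuous gradient and a bounded level set. If, in addition, the Hessian is locally Hölder, the stationary points in the level set are nondegenerate, and the steps are secant-corrected with $\delta<1/2$, then the iterates converge at an exact rate. That rate is the convergence factor of the intervals joining the eigenvalues of the limiting Hessian to the limiting eigenvalues of (16). We obtained its sharp upper bound and showed that arbitrarily rare additional restarts reduce it to zero. We make no claim about an exact rate for uncorrected Wolfe steps or at degenerate stationary points.
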